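# Pseudo-reversibility costs a logarithm: a sharp error bound for normalizing flows with non-invertible networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-reversible normalizing flow trains two unconstrained networks $h,g:\mathbb R^d\to\mathbb R^d$ with the change-of-variables likelihood of $h$ and a penalty on $g\circ h-\mathrm{id}$. If $h$ folds, this likelihood is not normalized, and a small loss need not give accurate samples. We determine how strong the penalty must be. Suppose the target log-density has a bounded Hessian, and let $\Gamma$ measure the Lipschitz constants of $h$ and $Dg$. Neither network is assumed invertible. We prove that the population loss, with a reconstruction term and a squared Frobenius penalty on $Dg\,Dh-I$ of weight $O(\log(\Gamma d/\varepsilon))$, bounds the squared Hellinger error of the generated samples up to an absolute factor and an additive $O(\varepsilon)$. After a small Gaussian perturbation of the samples, it bounds every Rényi divergence of order below one, and the coefficient of $\log\Gamma$ in that bound is optimal. If $g\circ h$ is Lipschitz, the bounds extend to every Gaussian-smoothed target of finite entropy, with a reconstruction weight linear in $d$. The proof lifts the pair $(h,g)$ to an exactly reversible flow in a larger space. The lift also gives a Kullback–Leibler bound for a corrected sampler, with no smoothness assumption on the target. We apply the results to stochastic differential equations with various initial distributions.

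## 1. Introduction

Many simulation studies need the final state of a stochastic differential equation (SDE) for a whole family of initial distributions. Direct Monte Carlo repeats the integration for each member of the family, whereas a generative model of the transition law is trained only once. Yang, Wang, del-Castillo-Negrete, Cao and Zhang [1] built such a model from a pseudo-reversible normalizing flow (PR-NF). Its encoder $h$ and decoder $g$ are ordinary networks. The encoder is fitted by maximum likelihood, a penalty asks that $g\circ h$ be close to the identity, and samples are produced as $g(Z)$ with $Z$ Gaussian. The same relaxation underlies [2, 3, 4, 5, 6].

The relaxation leaves a gap. With $\gamma$ the standard Gaussian density, the function $\gamma(h)|\det Dh|$ is a probability density when $h$ is a bijection. When $h$ folds, it counts latent mass several times, and the likelihood loss can fall below the entropy of the data. Training is then rewarded for violating reversibility.

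The guarantees we know of exclude this case. The convergence analyses in [1, 2] use the inverses of $h$ and $g$. The variational bound and the critical point theorem for free-form flows [5] assume a globally invertible encoder. The information lost at a fold is studied in [7], and [8] bounds the failure of a related variational principle by the logarithm of the largest number of preimages. A training loss does not reveal that number. We therefore ask which penalty, computed at the data points, makes the relaxation safe, and how large its weight must be.

Our answer has three parts.

First, we bound the error of the uncorrected sampler. Let $u=g\circ h-\mathrm{id}$, let $\mathcal L_1$ be the population likelihood loss, and let the target $p$ have entropy $\mathsf H(p)$ and satisfy $\|\nabla^2\log p\|\le\beta$. If $h$ and $Dg$ are Lipschitz, then for every $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$,

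$$
D_\alpha(p\,\|\,q_\tau)\le \mathcal L_1-\mathsf H(p)+\frac{\lambda\,\mathbb E\|Du\|_F^2+\frac32\beta\,\mathbb E|u|^2}{1-\alpha}+\varepsilon,
\qquad \lambda=3+\log\frac{2\Gamma d^{3/2}}{\varepsilon}. \tag{1.1}
$$

Here $D_\alpha$ is the Rényi divergence, $q_\tau$ is the law of $g(Z)$ plus Gaussian noise of a small prescribed size $\tau$, and $\Gamma$ is a polynomial in the two Lipschitz constants. This is Theorem 4.8. Theorem 4.9 removes the noise and gives a Hellinger bound for $g(Z)$ itself. For fixed $\beta$, the dimension and the size of the networks enter only through a logarithm.

Second, we show that this price is necessary. The coefficient of $\log\Gamma$ in (1.1) is optimal for every $\alpha$ and $d$. Without a Jacobian penalty, the reconstruction weight must grow polynomially in $\Gamma$ (Proposition 5.1).

Third, the construction behind the proof is itself an algorithm. Every pair $(h,g)$ lifts to an exactly reversible flow, whose sampler corrects $g(Z)$ by a noisy fixed-point iteration. The lifted loss bounds the Kullback–Leibler (KL) error of this sampler for every target density of finite entropy (Theorem 4.1). The number of corrections is logarithmic in $1/\tau$, and no black-box sampler achieves the same guarantee with fewer evaluations, up to a constant factor (Proposition 5.2).

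Several ingredients come from earlier work.

- The encoder–decoder part of the lift is the augmented-flow form of the variational bound [9], with a linearized encoder as in [5]. Used alone, it gives the reconstruction error a weight of order $\tau^{-2}$.
- The remaining layers are additive couplings [10] that carry out the fixed-point inversion used for residual flows [11].
- Observing a random vector at decreasing noise levels is the idea of stochastic localization [12] and of the I-MMSE formula [13].
- The cancellation of divergence terms is familiar from Ramer's formula [14].
- A Frobenius penalty on the product of the Jacobians is suggested in [5] and appears implicitly in [6].

The new step is to combine these so that each factor of two in scale costs only $O(\mathbb E\|Du\|_F^2)$. This turns a polynomial weight into a logarithmic one.

Section 2 fixes the setting and Section 3 constructs the lift. Section 4 contains the error analysis. Section 5 gives the lower bounds and the applications to SDEs.

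## 2. Problem setting

Consider an SDE in $\mathbb R^d$,

$$dX_t=b(t,X_t)\,dt+\Sigma(t,X_t)\,dW_t,$$

with Lipschitz coefficients of linear growth. Write $p(\cdot\,|x_0)$ for the law of its state at a fixed final time. For an initial distribution $\nu$ and an observable $F$, the quantity of interest is

$$\mathrm{QoI}(\nu)=\iint F(x)\,p(dx\,|x_0)\,\nu(dx_0).$$

The networks take $x_0$ as an extra input. Our inequalities hold for each $x_0$ separately, so we omit it until Section 5.3.

Throughout, $X$ has a density $p$ with finite entropy $\mathsf H(p)=-\mathbb E\log p(X)$. The maps $h,g:\mathbb R^d\to\mathbb R^d$ are Borel, and $h$ is differentiable almost everywhere. Put $u=g\circ h-\mathrm{id}$ and, when these quantities are defined,

$$
\mathcal L_1=\mathbb E\big[-\log\gamma(h(X))-\log|\det Dh(X)|\big],\qquad
\mathcal U=\mathbb E|u(X)|^2,\qquad
\mathcal J=\mathbb E\|Du(X)\|_F^2 .
$$

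For differentiable $g$ we have $Du=Dg(h)\,Dh-I$. The penalty in [1] is $\mathcal U+\mathbb E|\det(I+Du)-1|$. We keep $\mathcal L_1$ and $\mathcal U$ and replace the determinant term by $\mathcal J$.

For independent standard Gaussians $Z,Z'$, let $q$ be the law of $g(Z)$ and $q_\tau$ the law of $g(Z)+\tau Z'$. A decoder with a tanh hidden layer has bounded range, so $\mathrm{KL}(p\|q)=\infty$ whenever $p$ has full support. For the uncorrected sampler we therefore use

$$
D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\int (dP)^\alpha (dQ)^{1-\alpha}\quad(0<\alpha<1),\qquad
d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}.
$$

The Hellinger distance $d_H$ is a metric. With $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$, we recall that

$$
\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\le 2d_H^2\le D_{1/2}\le \mathrm{KL},\qquad d_H^2\le\mathrm{TV},\qquad \mathrm{TV}^2\le 2d_H^2. \tag{2.1}
$$

For every probability measure $\pi$,

$$
D_\alpha(P\|Q)\le \mathrm{KL}(\pi\|Q)+\frac{\alpha}{1-\alpha}\mathrm{KL}(\pi\|P). \tag{2.2}
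$$

This follows from Jensen's inequality applied to $\log\mathbb E_\pi[(dP/d\pi)^\alpha(dQ/d\pi)^{1-\alpha}]$; see [15]. We write $\|\cdot\|$ for the operator norm.

## 3. The reversible lift of a PR-NF

### 3.1. The architecture of the lift

Fix scales $s_0,\dots,s_n>0$ and $\tau>0$. Fix also Borel *predictors* $v_k=v_k(w_0,\dots,w_k)\in\mathbb R^d$ for $0\le k\le n$, and set $v_{-1}=0$. The role of $v_k$ is to estimate $u(x)$ from noisy copies $w_0,\dots,w_k$ of $x$.

Given $x$ and $\omega=(\xi_0,\dots,\xi_n,\zeta)\in\mathbb R^{(n+2)d}$, define

$$
w_k=x+s_k\xi_k,\qquad y=x+v_n,\qquad z=h(x)+\tau Dh(x)\zeta, \tag{3.1}
$$

$$
\xi_k'=\xi_k+\frac{v_{k-1}-v_n}{s_k},\qquad \zeta'=\frac{g(z)-y}{\tau}. \tag{3.2}
$$

The lift is the map $\Phi(x,\omega)=(z,\omega')$, where $\omega'=(\xi_0',\dots,\xi_n',\zeta')$.

The point $x$ is recovered from $(z,\omega')$ in finitely many steps:

$$
y=g(z)-\tau\zeta',\qquad w_k=y-v_{k-1}+s_k\xi_k'\quad(k=0,\dots,n),\qquad x=y-v_n. \tag{3.3}
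$$

The *corrected sampler* runs (3.3) with $(z,\omega')$ standard Gaussian. We denote the law of its output by $q^{\rm c}$. Its intermediate variable $y$ has law $q_\tau$.

### 3.2. The loss function

Define

$$
\ell(x,\omega)=-\log\gamma(z)-\log|\det Dh(x)|+\tfrac12\big(|\omega'|^2-|\omega|^2\big),\qquad \mathcal L=\mathbb E\,\ell(X,\omega), \tag{3.4}
$$

where $\omega$ is standard Gaussian and independent of $X$. We also write

$$
\mathcal R=\sum_{k=0}^n\frac{\mathbb E|v_{k-1}-v_n|^2}{2s_k^2}.
$$

The simplest choice is the *round-trip lift*, in which $v_k=u(w_k)$, $s_k=2^{-k}s_0$ and $\tau=s_n$. Then (3.3) is a fixed-point iteration for the equation $x+u(x)=y$, with decreasing noise. If $h$ and $g$ have at most polynomial growth, then for fixed $x$,

$$
\begin{aligned}
\mathbb E_\omega\ell(x,\omega)={}&-\log\gamma(h(x))-\log|\det Dh(x)|+\sum_{k=0}^n\frac{\mathbb E|v_{k-1}-v_n|^2}{2s_k^2}\\
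&+\frac{\mathbb E|u(x+\tau\zeta)-u(w_n)+\rho|^2}{2\tau^2}+\frac{\mathbb E[\zeta\cdot\rho]}{\tau}+\frac{\tau^2}{2}\|Dh(x)\|_F^2,
\end{aligned} \tag{3.5}
$$

where $\rho=g(z)-g(h(x+\tau\zeta))$ is a linearization error.

To see this, note that $\tau(\zeta'-\zeta)=u(x+\tau\zeta)-u(w_n)+\rho$ and expand the squares in (3.4). By independence, the only cross terms besides $\mathbb E[\zeta\cdot\rho]/\tau$ are $\mathbb E[\zeta\cdot u(x+\tau\zeta)]/\tau$ and $-\mathbb E[\xi_n\cdot u(x+\tau\xi_n)]/\tau$. These two cancel.

Thus the lifted loss is the PR-NF likelihood loss plus finite differences of $u$ at $n+1$ scales and linearization terms.

### 3.3. Hyperparameters and computational cost

The lift can be used in two ways. One can train with (3.4) and sample with (3.3), which takes $n+1=1+\log_2(s_0/\tau)$ evaluations of $g\circ h$ beyond that of $g$. No penalty weight has to be chosen.

Alternatively, the lift serves only as a proof device. One trains with $\mathcal L_1$, $\mathcal U$ and $\mathcal J$, using the weights in Theorem 4.9, and samples $g(Z)$ as in [1]. Both Jacobians are already formed in [1], so $\mathcal J$ costs one more matrix product. It also has the unbiased estimator $|Du(x)\zeta|^2$, which needs a single Jacobian–vector product.

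## 4. Error analysis

Section 4.1 proves that the lift is exactly reversible. Section 4.2 chooses predictors for which the lifted loss is bounded by $\mathcal L_1$, $\mathcal U$ and $\mathcal J$. Section 4.3 deduces the bounds for the uncorrected sampler.

### 4.1. Exact reversibility of the lift

**Theorem 4.1.** *For any $h,g$ as in Section 2, any scales and predictors, and any Borel set $E$,*

$$\int_E\mathbb E_\omega e^{-\ell(x,\omega)}\,dx\le q^{\rm c}(E). \tag{4.1}$$

*Moreover, let $y$ and $z$ be given by (3.1) with $x=X$. Then*

$$\max\big\{\mathrm{KL}(p\|q^{\rm c}),\ \mathrm{KL}(\mathrm{law}(y)\|q_\tau),\ \mathrm{KL}(\mathrm{law}(z)\|\gamma)\big\}\le\mathcal L-\mathsf H(p). \tag{4.2}$$

*Proof.* Let $\Omega=\{\det Dh\ne0\}$. For $x\in\Omega$, factor $\Phi$ as

$$(x,\xi,\zeta)\mapsto(x,w,z)\mapsto(y,w,z)\mapsto(y,\xi',z)\mapsto(\zeta',\xi',z).$$

In the third step, replace $w_k$ by $\xi_k'=(w_k-y+v_{k-1})/s_k$ in the order $k=n,\dots,0$. Every elementary step then changes one block of variables by an invertible affine map whose coefficients depend only on the other blocks.

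By Fubini's theorem, the four steps multiply Lebesgue measure by

$$\tau^d|\det Dh(x)|\prod_k s_k^d,\qquad 1,\qquad \prod_k s_k^{-d},\qquad \tau^{-d},$$

respectively. Hence $\Phi$ is injective on $\Omega\times\mathbb R^{(n+2)d}$, with volume factor $|\det Dh(x)|$.

Let $G$ denote the standard Gaussian density in any dimension. By (3.4),

$$G(\Phi(x,\omega))\,|\det Dh(x)|=e^{-\ell(x,\omega)}G(\omega).$$

The left side of (4.1) is therefore the Gaussian measure of $\Phi((E\cap\Omega)\times\mathbb R^{(n+2)d})$. The recursion (3.3) maps this set into $E$, which proves (4.1).

In particular, the negative part of $\ell+\log p(X)$ is integrable, so $\mathcal L$ is well defined. If $\mathcal L<\infty$, then $X\in\Omega$ almost surely. The density of $\Phi(X,\omega)$ with respect to $G$, evaluated at $\Phi(x,\omega)$, is $p(x)e^{\ell(x,\omega)}$. Thus

$$\mathrm{KL}(\mathrm{law}(\Phi(X,\omega))\,\|\,G)=\mathcal L-\mathsf H(p).$$

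By (3.3), each of $x$, $y$ and $z$ is a function of $\Phi(x,\omega)$. The data processing inequality gives (4.2). $\square$

Theorem 4.1 compares $y$ with the generated distribution. The next lemma compares $y$ with the target.

**Lemma 4.2.** *Let $p=e^{-V}$ with $V\in C^2$ and $\nabla^2V\preceq\beta I$. Then $\mathbb E|\nabla V(X)|^2\le\beta d$. If $\mathcal R<\infty$, then*

$$\frac12\sum_{k=0}^n\mathbb E\big(|\xi_k'|^2-|\xi_k|^2\big)=\mathcal R-\mathbb E[\nabla V(X)\cdot v_n], \tag{4.3}$$

$$\mathrm{KL}(\mathrm{law}(y)\|p)\le\mathcal R+\frac\beta2\,\mathbb E|v_n|^2. \tag{4.4}$$

*Proof.* For a compactly supported smooth cutoff $0\le\chi\le1$, integration by parts gives

$$\int\chi^2|\nabla V|^2p\le\beta d+2\sup|\nabla\chi|\,\Big(\int\chi^2|\nabla V|^2p\Big)^{1/2}.$$

Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ proves the first claim.

Since $\mathcal R<\infty$, all the $v_k$ are square integrable. By (3.2), the left side of (4.3) equals $\mathcal R+\sum_k\mathbb E[\xi_k\cdot(v_{k-1}-v_n)]/s_k$. The terms with $v_{k-1}$ vanish, because $\xi_k$ is independent of $v_{k-1}$.

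Given $w_0,\dots,w_n$, the density of $X$ is proportional to

$$\exp\Big(-V(x)-\sum_k\frac{|w_k-x|^2}{2s_k^2}\Big). \tag{4.5}$$

Its logarithmic gradient at $X$ is $\sum_k\xi_k/s_k-\nabla V(X)$. This vector is square integrable and has conditional mean zero. It is therefore orthogonal to $v_n$, which proves (4.3).

The map $(x,\xi)\mapsto(y,\xi')$ is a bijection that preserves Lebesgue measure, as in the previous proof. Hence

$$
\mathrm{KL}(\mathrm{law}(y,\xi')\,\|\,p\otimes G)=\mathbb E[V(X+v_n)-V(X)]+\frac12\sum_k\mathbb E\big(|\xi_k'|^2-|\xi_k|^2\big).
$$

Now use $V(X+v_n)-V(X)\le\nabla V(X)\cdot v_n+\beta|v_n|^2/2$ and (4.3). The first-order terms cancel, and data processing gives (4.4). $\square$

**Corollary 4.3.** *If $p=e^{-V}$ with $V\in C^2$ and $\nabla^2V\preceq s_0^{-2}I$, then for any networks and predictors and any $\alpha\in(0,1)$,*

$$D_\alpha(p\|q_\tau)\le\mathcal L-\mathsf H(p)+\frac{2\alpha}{1-\alpha}\mathcal R .$$

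*Proof.* With $\beta=s_0^{-2}$, the last term of (4.4) is the $k=0$ term of $\mathcal R$. Apply (2.2) with $\pi=\mathrm{law}(y)$, together with (4.2) and (4.4). $\square$

### 4.2. A bound on the lifted loss

**Assumption 4.4.** The density $p=e^{-V}$ and the constants $\beta>0$, $\eta\ge0$ satisfy one of the following.

- **(a)** $V\in C^2$, $\|\nabla^2V\|\le\beta$, and $\eta=0$.
- **(b)** $X=X'+\sigma Z'$, where $X'$ is arbitrary and $Z'$ is an independent standard Gaussian. Moreover, $\|Du\|_F^2\le S$ almost everywhere, $0<\eta\le S$, and
$$\beta\sigma^2\ge4d+8\log(S/\eta).$$

In case (b), $\nabla^2V=\sigma^{-2}I-\sigma^{-4}\mathrm{Cov}(X'|X)\preceq\beta I$. Hence Lemma 4.2 applies in both cases. We write $\mathcal J_\eta=\mathcal J+\eta$.

**Assumption 4.5.** The encoder $h$ is $A$-Lipschitz. The decoder $g$ is $C^1$, and $\|Dg(z)-Dg(z')\|\le B|z-z'|$ for all $z,z'$. The number $\Gamma\ge1$ satisfies
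$$A+A^2B\le\Gamma\sqrt\beta .$$

For tanh networks with one hidden layer and weight matrices of operator norm at most $W\ge1$, one may take $A=W^2$ and $B=W^3$, whatever the width.

For $\varepsilon\in(0,1]$, set

$$
\tau=\frac{\varepsilon}{2\Gamma\sqrt\beta\,d^{3/2}},\qquad \Lambda=\log\frac{2\Gamma d^{3/2}}{\varepsilon},\qquad \lambda=\Lambda+3. \tag{4.6}
$$

We may suppose that $\mathcal L_1$, $\mathcal U$ and $\mathcal J$ are finite, since otherwise the bounds below are trivial.

For $n\ge1$, put $r=e^{2\Lambda/n}$, so that $\beta r^n=\tau^{-2}$. Choose the scales and predictors by

$$
a_k:=\sum_{j=0}^ks_j^{-2}=\beta(1+r^k),\qquad v_k=\mathbb E[u(X)\,|\,w_0,\dots,w_k]. \tag{4.7}
$$

Thus $s_0^{-2}=2\beta$ and $s_k^{-2}=\beta r^{k-1}(r-1)$ for $k\ge1$.

We use the Poincaré inequality of Brascamp and Lieb [16]. It states that if a density $e^{-\psi}$ satisfies $\nabla^2\psi\succeq cI$ with $c>0$, then $\mathrm{Var}(f)\le c^{-1}\mathbb E|\nabla f|^2$ for every locally Lipschitz $f$.

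**Lemma 4.6.** *Under Assumptions 4.4 and 4.5, for $0\le k\le n$,*

$$\mathbb E|u(X)-v_k|^2\le\frac{\mathcal J_\eta}{\beta r^k}.$$

*Proof.* In case (a), the conditional density of $X$ given $w_0,\dots,w_k$ has the form (4.5), with $k+1$ terms in the sum. The Hessian of its negative logarithm is at least $(a_k-\beta)I=\beta r^kI$. Apply the Poincaré inequality to each component of $u$, sum, and average.

In case (b), it suffices to exhibit one predictor with the claimed error. Put

$$s^2=\frac1{a_k}\le\frac1{2\beta},\qquad \bar w=s^2\sum_{j\le k}\frac{w_j}{s_j^2}.$$

Then $\bar w-X$ has law $N(0,s^2I)$ and is independent of $(X',Z')$. Given $(X',\bar w)$, the law of $X$ is $N(m,\tilde s^2I)$, where

$$
\tilde s^2=\frac{\sigma^2s^2}{\sigma^2+s^2},\qquad \frac{|m-\bar w|^2}{\tilde s^2}=\frac{s^2}{\sigma^2}|Y|^2,\qquad Y=\frac{\bar w-X'}{\sqrt{\sigma^2+s^2}}\sim N(0,I).
$$

Take the predictor $v=\int u\,dN(\bar w,\tilde s^2I)$. The $\chi^2$ divergence between $N(\bar w,\tilde s^2I)$ and $N(m,\tilde s^2I)$ is $e^{s^2|Y|^2/\sigma^2}-1$. By Cauchy–Schwarz, the squared conditional bias of $v$ is at most this number times the conditional variance of $u(X)$. Adding that variance and using the Poincaré inequality gives

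$$\mathbb E|u(X)-v|^2\le s^2\,\mathbb E\big[\|Du(X)\|_F^2\,e^{s^2|Y|^2/\sigma^2}\big].$$

Let $T=\beta\sigma^2$. Then $T\ge4$, so $s^2/\sigma^2\le1/(2T)\le1/8$. On $\{|Y|^2\le T\}$, the exponential is at most $e^{\beta s^2}\le(1-\beta s^2)^{-1}$. The complementary event contributes at most

$$S\,e^{-T/8}\,\mathbb Ee^{|Y|^2/4}=S\,2^{d/2}e^{-T/8}\le\eta$$

to the expectation. The error is therefore at most $s^2(1-\beta s^2)^{-1}\mathcal J_\eta=\mathcal J_\eta/(\beta r^k)$. $\square$

**Lemma 4.7.** *Under Assumptions 4.4 and 4.5, take the lift (4.6)–(4.7) and put $\Lambda_n=n(e^{2\Lambda/n}-1)/2$. Then*

$$\mathcal L\le\mathcal L_1+(\Lambda_n+3)\mathcal J_\eta+\beta\,\mathcal U+\varepsilon, \tag{4.8}$$

$$\mathrm{KL}(\mathrm{law}(y)\|p)\le\Lambda_n\mathcal J_\eta+\tfrac32\beta\,\mathcal U. \tag{4.9}$$

*Proof.* The sequence $v_0,\dots,v_n,u(X)$ is a martingale. Hence $\mathbb E|v_n|^2\le\mathcal U$ and, for $k\ge1$,

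$$\mathbb E|v_{k-1}-v_n|^2\le\mathbb E|v_{k-1}-u(X)|^2.$$

By Lemma 4.6, each term of $\mathcal R$ with $k\ge1$ is at most $(r-1)\mathcal J_\eta/2$. Therefore

$$\mathcal R\le\beta\,\mathcal U+\Lambda_n\mathcal J_\eta, \tag{4.10}$$

and (4.9) follows from (4.4).

For (4.8), we use (3.4) and (4.3) to write

$$
\mathcal L=\mathcal L_1+\frac{\tau^2}2\mathbb E\|Dh(X)\|_F^2+\frac12\mathbb E\big(|\zeta'|^2-|\zeta|^2\big)+\mathcal R-\mathbb E[\nabla V(X)\cdot v_n]. \tag{4.11}
$$

Put $\theta=\varepsilon/(2d^{3/2})=\Gamma\sqrt\beta\,\tau$. Each of $A\tau$, $A^2B\tau$ and $\sqrt\beta\,\tau$ is at most $\theta$. In particular, the second term of (4.11) is at most $\theta^2d/2$.

Taylor expansion of $g$ at $h(X)$ gives

$$
\zeta'=\zeta+e_1+e_2,\qquad e_1=\frac{u(X)-v_n}{\tau}+Du(X)\zeta,\qquad |e_2|\le\frac\theta2|\zeta|^2.
$$

The variable $\zeta$ is independent of $(X,v_n)$. Using Lemma 4.6 with $k=n$, we obtain

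$$\mathbb E[\zeta\cdot e_1]=\mathbb E\operatorname{div}u(X),\qquad \mathbb E|e_1|^2\le2\mathcal J_\eta .$$

Since $\tfrac12|e_1+e_2|^2\le|e_1|^2+|e_2|^2$, it follows that

$$
\frac12\mathbb E\big(|\zeta'|^2-|\zeta|^2\big)\le\mathbb E\operatorname{div}u(X)+2\mathcal J_\eta+\frac\theta2\mathbb E|\zeta|^3+\frac{\theta^2}4\mathbb E|\zeta|^4.
$$

The map $u$ is locally Lipschitz, and $u$, $Du$ and $\nabla V$ belong to $L^2(p)$. Integration by parts with a cutoff therefore gives $\mathbb E\operatorname{div}u(X)=\mathbb E[\nabla V(X)\cdot u(X)]$. By Lemmas 4.2 and 4.6, the first-order terms in (4.11) add up to

$$
\mathbb E[\nabla V(X)\cdot(u(X)-v_n)]\le\sqrt{\beta d}\;\tau\sqrt{\mathcal J_\eta}\le\mathcal J_\eta+\frac{\theta^2d}4.
$$

Finally, $\mathbb E|\zeta|^4\le3d^2$ and $\mathbb E|\zeta|^3\le(3d^2)^{3/4}$. The terms that contain $\theta$ thus sum to at most

$$\Big(\frac18+\frac{3^{3/4}}4+\frac3{16}+\frac1{16}\Big)\varepsilon<\varepsilon.$$

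Together with (4.10), this proves (4.8). $\square$

### 4.3. The error of the uncorrected sampler

The predictors (4.7) depend on the unknown target, but they do not appear in the following statements.

**Theorem 4.8.** *Under Assumptions 4.4 and 4.5, for every $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$, with $\tau$ and $\lambda$ as in (4.6),*

$$
D_\alpha(p\|q_\tau)\le\mathcal L_1-\mathsf H(p)+\frac{\lambda\mathcal J_\eta+\frac32\beta\,\mathcal U}{1-\alpha}+\varepsilon .
$$

*Proof.* Apply (2.2) with $\pi=\mathrm{law}(y)$. Bound $\mathrm{KL}(\pi\|q_\tau)$ by (4.2) and (4.8), and bound $\mathrm{KL}(\pi\|p)$ by (4.9). This gives the claim with $\Lambda_n+3$ in place of $\lambda$. The left side does not depend on $n$, and $\Lambda_n\to\Lambda$ as $n\to\infty$. $\square$

**Theorem 4.9.** *Under Assumptions 4.4 and 4.5, for every $\varepsilon\in(0,1]$, the law $q$ of $g(Z)$ satisfies*

$$
d_H^2(p,q)\le7\Delta+80\varepsilon,\qquad\text{where}\quad \Delta=\mathcal L_1-\mathsf H(p)+2\lambda\mathcal J_\eta+3\beta\,\mathcal U+\varepsilon.
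$$

*Proof.* Theorem 4.8 with $\alpha=1/2$ gives $2d_H^2(p,q_\tau)\le\Delta$. It remains to compare $q_\tau$ with $q$.

We first show that $g$ is well conditioned on most of the latent space. Let $\varsigma(z)$ be the smallest singular value of $Dg(z)$, which is a $B$-Lipschitz function. Let $E=\{\varsigma<1/(4A)\}$.

If $\|Du(X)\|\le1/2$, then $Dg(h(X))\,Dh(X)=I+Du(X)$ implies $\varsigma(h(X))\ge1/(2A)$. If also $\theta|\zeta|\le1/4$, then the point $z$ in (3.1) satisfies

$$\varsigma(z)\ge\frac1{2A}-BA\tau|\zeta|\ge\frac1{4A}.$$

By Markov's inequality,

$$\mathbb P(z\in E)\le4\mathcal J+16\theta^2d\le4\mathcal J+4\varepsilon.$$

Let $K=\mathrm{KL}(\mathrm{law}(z)\|\gamma)$. Letting $n\to\infty$ in (4.2) and (4.8) gives $K+\lambda\mathcal J\le\Delta$. Since $\lambda\ge3$, (2.1) yields

$$\gamma(E)\le2\,\mathbb P(z\in E)+2K\le3\Delta+8\varepsilon. \tag{4.12}$$

Next we show that the well-conditioned part of $q$ is barely changed by the noise. We use the integration by parts of Malliavin calculus. Put

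$$\chi=\min\{1,(8A\varsigma-1)_+\},$$

and let $q^\flat$ be the image of the measure $\chi\gamma$ under $g$. Then $q-q^\flat$ is a positive measure of mass at most $\gamma(E)$. We have $|\nabla\chi|\le8AB$, and $\|Dg^{-1}\|\le8A$ on the support of $\chi$, where $Dg^{-1}$ is the inverse matrix.

For $a\in\mathbb R^d$ and a smooth $f$ with $|f|\le1$ and bounded gradient,

$$\int a\cdot\nabla f\,dq^\flat=-\int (f\circ g)\operatorname{div}\big(\chi\gamma\,Dg^{-1}a\big)\,dz.$$

The divergence is bounded almost everywhere by $\gamma(z)\,|a|\,\big(64(d+1)A^2B+8A|z|\big)$. The integral is therefore at most $128\,d\,\Gamma\sqrt\beta\,|a|$ in absolute value.

Apply this to the translates of $f$ along the segment from $0$ to $a$, and average over $a=\tau Z'$. We obtain

$$\Big|\int f\,d\big(q^\flat*N(0,\tau^2I)-q^\flat\big)\Big|\le128\,\theta d^{3/2}=64\varepsilon.$$

With (4.12), this gives $\mathrm{TV}(q,q_\tau)\le\gamma(E)+32\varepsilon\le3\Delta+40\varepsilon$. The triangle inequality for $d_H$ and (2.1) now give

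$$d_H^2(p,q)\le2d_H^2(p,q_\tau)+2\,\mathrm{TV}(q,q_\tau)\le7\Delta+80\varepsilon.\qquad\square$$

In case (a), the parameter $\varepsilon$ can be eliminated.

**Corollary 4.10.** *Under Assumptions 4.4(a) and 4.5, define*

$$\mathcal L_*=\mathcal L_1+3\beta\,\mathcal U+2\mathcal J\big(10+\log(\Gamma d^{3/2})+\log_+(1/\mathcal J)\big),$$

*where the last term is zero if $\mathcal J=0$. Then*

$$d_H^2(p,q)\le7\,\big(\mathcal L_*-\mathsf H(p)\big).$$

*Proof.* In Theorem 4.9, take $\varepsilon=\min\{\mathcal J,1\}$ if $\mathcal J>0$, and let $\varepsilon\to0$ if $\mathcal J=0$. $\square$

Thus $\mathcal L_*$ never falls below the entropy, and it equals the entropy only if $q=p$. It coincides with $\mathcal L_1$ when $g\circ h=\mathrm{id}$. Once bounds $\beta$ and $\Gamma$ are known, it has no free weight.

## 5. Examples and applications

### 5.1. Optimality of the penalty weight

In this subsection $p=\gamma$ and $\beta=1$. The letters $C$ and $c$ denote positive absolute constants.

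**Proposition 5.1.** *Let $d\ge1$.*

*(i) For every $\Gamma\ge1$ there is a pair satisfying Assumption 4.5 with $\mathcal J=\mathcal U=1$ such that, for all $\alpha\in(0,1)$ and $0<\tau\le1/\Gamma$,*

$$D_\alpha(p\|q_\tau)-\big(\mathcal L_1-\mathsf H(p)\big)\ge\frac{\log\Gamma+\frac12\log(1-\alpha)}{1-\alpha}.$$

*(ii) For every large odd integer $m$ there is a pair satisfying Assumption 4.5 with $\Gamma=Cm^3$ such that*

$$\mathcal U\le Cm^{-2},\qquad \mathcal J\le C,\qquad \mathcal L_1-\mathsf H(p)\le1-\tfrac13\log m,\qquad \mathrm{TV}(p,q)\ge\tfrac13.$$

*Proof.* In both examples, $h$ and $g$ act as the identity on the last $d-1$ coordinates. We describe their action on the first.

(i) Let $g=0$, and let $h$ be a triangle wave with values in $[0,1]$ and slopes $\pm\Gamma$. Then $A=\Gamma$, $B=0$, $\mathcal J=\mathcal U=1$ and $\mathcal L_1-\mathsf H(p)\le-\log\Gamma$. The first marginal of $q_\tau$ is $N(0,\tau^2)$. By data processing and a Gaussian integral,

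$$
D_\alpha(p\|q_\tau)\ge\frac{\alpha\log(1/\tau)+\frac12\log(1-\alpha+\alpha\tau^2)}{1-\alpha}.
$$

The claim follows from $\tau\le1/\Gamma$.

(ii) Fix a smooth function $g_0$ that vanishes on $[-\frac14,\frac14]$ and for which $g_0(z)-z$ is $1$-periodic. Put $g(z)=g_0(mz)/m$. This map is constant on each component of

$$E=m^{-1}\big(\mathbb Z+[-\tfrac14,\tfrac14]\big).$$

Let $h$ be the identity off $E$. On each component of $E$, let $h$ be a zigzag with $m$ pieces of slope $\pm m$ that maps the component onto itself and fixes its endpoints.

Then $A=m$, $B\le Cm$ and $g\circ h=g$. Hence $|u|\le C/m$ and $|u'|\le C$. Since $|h(x)-x|\le1/(2m)$,

$$\mathcal L_1-\mathsf H(p)\le1-\gamma(E)\log m.$$

Finally, $\gamma(E)\to1/2$ as $m\to\infty$, and $g$ maps $E$ into a countable set. $\square$

Part (i) shows that the coefficient of $\log\Gamma$ in Theorem 4.8 cannot be lowered, whatever constant multiplies $\mathcal U$.

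Part (ii) shows that a large reconstruction weight does not replace the Jacobian term. For a loss $\mathcal L_1+\lambda_0\mathcal U+\lambda_1\mathcal J$ merely to stay above $\mathsf H(p)-1$ on all pairs of regularity $\Gamma$, it is necessary that

$$\lambda_1+\lambda_0\Gamma^{-2/3}\ge c\log\Gamma\qquad\text{for large }\Gamma.$$

The same example has $|\det(I+Du)-1|\le C$. So for any fixed weight, the loss of [1] is unbounded below on pairs of unrestricted regularity.

### 5.2. Optimality of the number of corrections

For rough targets, the corrections in Theorem 4.1 cannot be omitted or substantially shortened. The proof uses nested intervals, as in classical lower bounds for fixed-point problems [17].

**Proposition 5.2.** *Let $\kappa\le1/64$ be a power of two, let $m\ge1$ be an integer, and use the round-trip lift with $s_0=1$ and $n=(m+2)\log_2(1/\kappa)$. There are $2^m$ triples $(p,h,g)$ on $\mathbb R$, with smooth $h$ and a common linear $g$, that satisfy*

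$$\mathcal L-\mathsf H(p)\le C(\kappa^2n+\kappa)$$

*and have the following property. If a randomized sampler evaluates $h$ and its derivatives at no more than $m/20$ adaptively chosen points, then for one of the triples its output law $Q$ satisfies $\mathrm{KL}(p\|Q)\ge m/5-1$.*

*Proof.* For signs $\iota_0,\dots,\iota_{m-1}\in\{\pm1\}$, set

$$c_0=0,\qquad c_{j+1}=c_j+4\iota_j\kappa^{j+1},\qquad I_j=[c_j-\kappa^j,c_j+\kappa^j].$$

The two possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. Choose a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$, vanishing outside $(-1,1)$, and with $|\varphi'|\le3$. Define

$$
u(x)=-\sum_{j<m}(c_{j+1}-c_j)\,\varphi\Big(\frac{x-c_j}{\kappa^j}\Big),\qquad h(x)=\frac{x+u(x)}{\kappa^{m+1}},\qquad g(z)=\kappa^{m+1}z.
$$

The derivatives of the summands have disjoint supports, so $|u'|\le12\kappa$. Also $|u|\le5\kappa$, and $u=-c_m$ on $I_m$. Thus $h$ is a diffeomorphism. Take $p=\gamma(h)h'$. Then $\mathcal L_1=\mathsf H(p)$ and $p(I_m)\ge1/2$.

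In (3.5) we have $\tau=\kappa^{m+2}$, $|\rho|\le24\kappa\tau|\zeta|$ and $\tau|h'|\le2\kappa$. Each term of the sum is $O(\kappa^2)$. This proves the bound on $\mathcal L$.

For a query point $x$, let $j\le m-1$ be the largest index with $x\in I_j$. The function $h$ near $x$ is determined by $\iota_0,\dots,\iota_j$, and a query outside $I_0$ reveals nothing. Given $j$, the point $x$ itself determines $\iota_0,\dots,\iota_{j-1}$.

Fix the sampler's random choices. After each of its $N\le m/20$ queries, reveal the longest such prefix of signs met so far. The transcript is determined by a nondecreasing sequence of prefix lengths and by one sign per query. The number of transcripts is therefore at most

$$2^N\binom{m+N}{N}\le(42e)^{m/20}\le e^{m/4}.$$

Each transcript yields one output, and that output lies in $I_m$ for at most one sign sequence. Averaging over the signs and the random choices, we find a triple with

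$$Q(I_m)\le2^{-m}e^{m/4}\le e^{-2m/5}.$$

For this triple, $\mathrm{KL}(p\|Q)\ge p(I_m)\log(1/Q(I_m))-\log2\ge m/5-1$. $\square$

Take $\kappa$ to be a small constant and $m$ large. Then matching the KL bound of Theorem 4.1 within any fixed factor requires $\Omega(n)$ evaluations. The corrected sampler uses $n+1$.

### 5.3. SDEs with various initial distributions

Assumption 4.4(a) holds, uniformly in $x_0$, for linear SDEs with additive noise and a nonsingular transition covariance.

It also holds for $dX_t=\nabla\phi(X_t)\,dt+dW_t$ when $\phi$ is smooth with bounded derivatives of orders one to four. Indeed, put $\psi=(|\nabla\phi|^2+\operatorname{tr}\nabla^2\phi)/2$. Girsanov's theorem gives

$$
p(x|x_0)=\frac{e^{-|x-x_0|^2/2t+\phi(x)-\phi(x_0)}}{(2\pi t)^{d/2}}\;\mathbb E\exp\Big(-\int_0^t\psi\big(x_0+\tfrac st(x-x_0)+\mathsf b_s\big)\,ds\Big),
$$

where $\mathsf b$ is a Brownian bridge from $0$ to $0$. Differentiating the logarithm twice shows that one may take

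$$\beta=\frac1t+\sup\|\nabla^2\phi\|+\frac t3\sup\|\nabla^2\psi\|+\frac{t^2}4\sup|\nabla\psi|^2.$$

Assumption 4.4(b) covers every SDE in Section 2, including degenerate ones, if Gaussian noise of size $\sigma$ is added to the simulated final states and $g\circ h$ is Lipschitz. The target is then the smoothed transition law. Euler–Maruyama data with additive isotropic noise already have this form, because of the last time step. The ABC-flow model of [1] has noise of this type.

Let $\mu$ be the distribution of the initial states used in training. A bar denotes the average over $x_0\sim\mu$. For $\nu\ll\mu$, write $\|\nu\|_\mu=\|d\nu/d\mu\|_{L^2(\mu)}$.

**Corollary 5.3.** *Suppose that $\mathbb E|\log p(X|X_0)|<\infty$ when $X_0\sim\mu$.*

*(i) Let Assumptions 4.4 and 4.5 hold for all $x_0$ with common constants. For every $\nu\ll\mu$ and $|F|\le1$, the value $\widehat{\mathrm{QoI}}(\nu)$ computed from the law of $g(x_0,Z)$ satisfies*

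$$|\widehat{\mathrm{QoI}}(\nu)-\mathrm{QoI}(\nu)|\le2\|\nu\|_\mu\,(14\bar\Delta+160\varepsilon)^{1/2}.$$

*(ii) Let $\Theta$ be any finite family of lifted models; Assumptions 4.4 and 4.5 are not needed. Let $\hat\vartheta\in\Theta$ minimize the sum of the losses (3.4) over $N$ independent triples $(x_0,x,\omega)$. If $\widehat{\mathrm{QoI}}$ is computed from the corrected sampler of $\hat\vartheta$, then*

$$
\mathbb E\sup_{\nu\ll\mu,\ |F|\le1}\frac{|\widehat{\mathrm{QoI}}(\nu)-\mathrm{QoI}(\nu)|^2}{4\|\nu\|_\mu^2}\le\min_{\vartheta\in\Theta}\big(\bar{\mathcal L}_\vartheta-\bar{\mathsf H}\big)+\frac{2\log|\Theta|}N .
$$

*Proof.* By Cauchy–Schwarz and (2.1), the error in the quantity of interest is at most $2\|\nu\|_\mu\,(2\,\overline{d_H^2})^{1/2}$. Here $d_H$ compares the true and generated laws at $x_0$. Part (i) now follows from Theorem 4.9.

For (ii), we follow the standard argument for likelihood estimators [18] and may assume that the right side is finite. Put

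$$f_\vartheta=\ell_\vartheta+\log p(x|x_0),\qquad m_\vartheta=\mathbb Ee^{-f_\vartheta/2}.$$

By Jensen's inequality in $\omega$ and (4.1), $m_\vartheta\le1-\overline{d_H^2}$. Hence $2\,\overline{d_H^2}\le-2\log m_\vartheta$.

Almost surely $m_{\hat\vartheta}>0$. For each $\vartheta$ with $m_\vartheta>0$, the variable $m_\vartheta^{-N}\exp(-\frac12\sum_if_\vartheta^{(i)})$ has mean one. Summing over $\vartheta$ and applying Jensen's inequality gives

$$\mathbb E[-2\log m_{\hat\vartheta}]\le\mathbb E\,\frac1N\sum_if^{(i)}_{\hat\vartheta}+\frac{2\log|\Theta|}N.$$

By the choice of $\hat\vartheta$, the first term on the right is at most $\min_\vartheta\mathbb Ef_\vartheta$. $\square$

For a point mass $\nu=\delta_{x_0}$, Theorems 4.1, 4.8 and 4.9 apply with the loss evaluated at that initial state.

## 6. Conclusion

A normalizing flow need not be invertible for its training loss to control its samples. For log-smooth or Gaussian-smoothed targets, and networks with $h$ and $Dg$ Lipschitz, a Frobenius penalty with a logarithmic weight suffices (with $g\circ h$ Lipschitz in the smoothed case). In the Rényi bound, the coefficient of $\log\Gamma$ is optimal. Without these regularity assumptions, the lifted loss still controls the KL error of a sampler that makes logarithmically many corrections.

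Theorems 4.8 and 4.9 concern population losses and do not cover ReLU decoders. We have not shown that the terms $\log d$ and $\log(1/\varepsilon)$ in $\lambda$ are necessary. We also do not address approximation rates or the convergence of the optimizer.
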